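# Existence of Constant-Gain Set-Valued Observers for Discrete-Time Linear Parameter-Varying Systems Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-order set-valued observers for polytopic linear parameter-varying systems are usually designed from conditions that are only sufficient. We show that no exact test exists. It is undecidable whether a discrete-time plant with rational data has a constant observer gain that keeps the estimation error bounded under bounded noise and arbitrary scheduling. This holds with two constituent systems, one sensor and a fixed, large state dimension, even if every frozen plant is stable. It remains true when the gain may depend on a window of the schedule of any prescribed length. The same holds for single-input linear state-feedback stabilization with polytopic state and input matrices. The proof encodes a Diophantine equation in the set of stabilizing gains. In contrast, the best decay rate over constant gains is computable to any accuracy, so existence can be decided whenever that rate differs from one.

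## I. Introduction

An estimator that protects a cyber-physical system against false data needs guaranteed error bounds. For linear parameter-varying (LPV) plants, Khajenejad and Yong [1] obtain such bounds with a fixed-order observer whose only free parameter is a constant gain. They give a linear matrix inequality (LMI) that is sufficient for a suitable gain to exist. They also seek a test that tells the designer in advance when there is no observer, and show that each constituent system must be strongly detectable. This paper asks whether any test can close the gap between these two conditions.

*Literature review.* For time-invariant plants, strong detectability and a rank condition settle existence [2]. For LPV plants, exact LMI tests [3] and certificates of nonexistence [4] are known when the Lyapunov function is required to be poly-quadratic. Several static design problems for time-invariant plants are NP-hard [5], and a stabilizing gain may need exponentially many bits [6], but these problems are decidable by quantifier elimination [7]. Simultaneous stabilizability of three plants [8] and stability under switching [9] have no semialgebraic criterion, which does not exclude an algorithm.

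The closest earlier result is that of Blondel and Tsitsiklis [10]: boundedness of all products of two matrices is undecidable, and so is the condition that their joint spectral radius is at most one. Versions in fixed dimension [11] and in continuous time [12] are known. These results concern marginal stability, which does not give a finite error radius under persistent noise. Decidability of exponential stability under arbitrary switching remains open [12], [13]. Undecidability is also known when the switching signal is itself the control [14].

*Contributions.* We prove that the existence of an exponentially stabilizing constant gain is undecidable, both for the observer of [1] and for state feedback. To our knowledge, both results are new. No structure or bound is imposed on the gain. The main step is to build a plant whose switching forces every stabilizing gain to lie close to a prescribed subspace, with a tolerance that shrinks together with the stability margin. We also show what remains computable.

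Three ingredients have precedents. Kozyakin [9] found switched families whose stability set has infinitely many components. Forcing real unknowns close to integers in a Diophantine reduction goes back to Richardson [15]. Coding many matrices by two is standard [10], although here the code must also hide the mode from the gain.

*Notation.* $\mathbb N$ includes zero, and norms are Euclidean or induced. For a finite set $\mathcal M$ of square matrices, the joint spectral radius is
$$\rho(\mathcal M)=\lim_{m\to\infty}\max_{M_i\in\mathcal M}\|M_m\cdots M_1\|^{1/m}.$$
The set is *stable* if $\rho(\mathcal M)<1$, that is, if its products decay uniformly and exponentially.

## II. Problem Statement

***System Assumptions.*** We use the model of [1], omitting known inputs:
$$x_{k+1}=A(\lambda_k)x_k+Gd_k+w_k,\qquad y_k=Cx_k+Hd_k+v_k. \tag{1}$$
Here $x_k\in\mathbb R^n$, $y_k\in\mathbb R^l$, $d_k\in\mathbb R^p$ and $A(\lambda)=\sum_{i=1}^N\lambda_iA^i$. All matrices are rational. The *schedule* $(\lambda_k)_{k\in\mathbb Z}$ is known and varies arbitrarily in the unit simplex. The noise is bounded, and we normalize its bounds to $\|w_k\|,\|v_k\|\le1$.

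***Unknown Input (or Attack) Signal Assumptions.*** The signal $d_k$ is unrestricted. Undecidability already occurs for $p=0$, which we assume except in Remark 1.

***Observer Structure.*** For $p=0$, the centroid of the set-valued estimate in [1] follows
$$\hat x_{k+1}=A(\lambda_k)\hat x_k+L_k\big(y_{k+1}-CA(\lambda_k)\hat x_k\big)$$
with a constant gain $L_k=L$. The error $\tilde x=x-\hat x$ satisfies
$$\tilde x_{k+1}=(I-L_kC)\big(A(\lambda_k)\tilde x_k+w_k\big)-L_kv_{k+1}. \tag{2}$$
We also consider *gains with window $h$*, of the form $L_k=\mathcal L(\lambda_{k-h},\dots,\lambda_{k+h})$ with an arbitrary function $\mathcal L$.

For a constant gain, put $\rho(L)=\rho(\{(I-LC)A^i\}_i)$ and $\rho^\star=\inf_L\rho(L)$. We call $L$ *stable* if $\rho(L)<1$. With $\tilde x_0=0$, its *radius* is the supremum of $\|\tilde x_k\|$ over all times, schedules and admissible noise. Its *$\mathcal H_\infty$ level* is the supremum over schedules of the $\ell_2$-gain from $(w,v)$ to $\tilde x$.

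**Problem 1.** Given (1), decide whether a stable constant gain exists.

## III. Preliminary Material

### A. Stability and Bounded Errors

Problem 1 is exactly the feasibility question for constant-gain set-valued and $\mathcal H_\infty$ design. Proofs are collected in the Appendix.

**Lemma 1 (Bounded Errors).**

(a) A constant gain is stable if and only if its radius is finite, and if and only if its $\mathcal H_\infty$ level is finite. If either is at most $\gamma\ge1$, and $a\ge\max\{1,\|A^1\|,\dots,\|A^N\|\}$, then $\rho(L)\le2^{-1/m}$ with $m=\lceil4(a\gamma)^4\rceil$.

(b) Fix any schedule and gain sequence. If some noise-free solution of (2) does not tend to zero, then some admissible noise makes the error unbounded.

### B. Results from the Literature

**Fact 1** (Davis, Putnam, Robinson, Matiyasevich [16]). There is an integer polynomial $U(b,z_1,\dots,z_\nu)$ such that $U(b,\cdot)$ has a root in $\mathbb N^\nu$ if and only if the $b$-th Turing machine halts on the empty input.

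**Fact 2** (Tarski [17]). First-order statements about real polynomial equations and inequalities with rational coefficients are decidable.

**Fact 3** (Ellipsoidal approximation [18]). If $\mathcal M\subset\mathbb R^{n\times n}$ is finite and $c>n\rho(\mathcal M)^2$, then some $S\succ0$ satisfies $M^\top SM\preceq cS$ for all $M\in\mathcal M$.

## IV. Existence of Fixed-Order Set-Valued Observers

### A. Undecidability

We first treat single-input state feedback with many modes.

**Lemma 2 (Diophantine Gains).** Let $\nu,D\ge1$. From $Q\in\mathbb Z[z_1,\dots,z_\nu]$ of degree at most $D$, one can compute $F_i\in\mathbb Q^{n_0\times n_0}$ and $b_i\in\mathbb Q^{n_0}$, $i=1,\dots,q$, with $n_0$ and $q$ depending only on $(\nu,D)$, such that:

(a) If $Q$ has a root in $\mathbb N^\nu$, then $\{F_i+b_iK\}_i$ is stable for some rational row $K$.

(b) If, for some real row $K$, every product of the matrices $F_i+b_iK$ has spectral radius below one, then $Q$ has a root in $\mathbb N^\nu$.

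(c) The products of the $F_i$ are bounded.

Next we reduce to two modes. For $h\ge1$, encode mode $i$ by the binary word
$$\omega_i=0^h\,1\,1\,0^{h+i}\,1\,0.$$

**Lemma 3 (Two Modes).** From rational $(F_i,b_i)_{i\le q}$ and $h$, one can compute nilpotent rational matrices $\bar A_0,\bar A_1$ and a rational vector $\bar b$, of a size depending only on $(n_0,q,h)$, for which the system
$$\xi_{k+1}=(\bar A_{s_k}+s_k\bar b\bar K_k)\xi_k,\qquad s_k\in\{0,1\}, \tag{3}$$
has the following properties.

(a) If $\{F_i+b_iK\}_i$ is stable for a rational $K$, then $\{\bar A_0,\bar A_1+\bar b\bar K\}$ is stable for a rational $\bar K$. If the products of the $F_i$ are bounded, so are those of $\bar A_0,\bar A_1$.

(b) For arbitrary rows $\bar K_k$, the transition matrix along $\omega_i$ preserves a fixed coordinate subspace $\mathcal X\cong\mathbb R^{n_0}$ and acts on it as $F_i+b_iK$. Here $K$ is a fixed block of the row used at the first $1$ of $\omega_i$.

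**Theorem 1 (Undecidability of Observer Existence).** Fix $h\ge1$. There are an integer $n$ and an algorithm that maps each Turing machine to a plant (1) of order $n$, with $N=2$, $p=0$ and $C=[0\ \cdots\ 0\ 1]$, such that:

1. If the machine halts on the empty input, some constant rational gain is stable.
2. If it does not halt, then for every gain with window $h$ there are a periodic vertex schedule and admissible noise that make the error unbounded.
3. In both cases, $A^1$ and $A^2$ are nilpotent, their products are bounded, and every $A(\lambda)$ is Schur stable.

Hence Problem 1 is undecidable. So is the existence of a gain with bounded error in any class that contains the constant gains and consists of gains with window $h$.

Such classes include gains that depend affinely, polynomially or arbitrarily on the current parameter. By item 3, all these plants satisfy the necessary condition of [1, Theorem 2].

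**Theorem 2 (Undecidability of State-Feedback Stabilization).** In some fixed dimension, it is undecidable whether a rational two-vertex, single-input plant
$$x_{k+1}=A(\lambda_k)x_k+B(\lambda_k)u_k$$
has a constant feedback $u_k=Kx_k$ that is uniformly exponentially stabilizing for all schedules. For each $h\ge1$, the same holds for linear feedback whose gain has window $h$, in a dimension depending on $h$. One may take $B^1=0$.

**Remark 1.** For $0<p<n$, add $p$ sensors that read only the attack, and set $G=0$. The decoupling step of [1] returns the same error equation (2). Thus the observer problem of [1] is also undecidable with $p$ attack channels.

### B. What Can Be Computed

Let $\mathsf T(m,c)$ be the statement that there exist $L$ and $S\succ0$ with $M^\top SM\preceq cS$ for every product $M$ of $m$ matrices $(I-LC)A^i$. It is decidable by Fact 2.

> **Algorithm 1: Partial Test for Problem 1**
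>
> For $m=1,2,\dots$:
> 1. If $\mathsf T(m,1/2)$ holds, return "a stable gain exists."
> 2. If $\mathsf T(m,n)$ fails, return "no stable gain exists."

The next result is a direct consequence of Facts 2 and 3.

**Theorem 3 (Computability of the Decay Rate).** For $p=0$, the number $\rho^\star$ is computable to any accuracy. Algorithm 1 never gives a wrong answer, and it terminates whenever $\rho^\star\neq1$.

The negative instances of Theorem 1 have $\rho^\star=1$. Theorem 3 shows that any undecidability proof must use such instances.

**Corollary 1 (No Complete Certificates or Bounds).** Consider all plants with $N=2$, $l=1$, $p=0$ and the order $n$ of Theorem 1.

(a) The plants without a stable constant gain are not recursively enumerable. Thus no checkable system of nonexistence certificates is complete.

(b) No total computable function of the data bounds any of the following on all solvable plants: $1/(1-\rho^\star)$, the infimal radius over constant gains, the infimal $\mathcal H_\infty$ level over constant gains, or the least bit length of a stable rational gain.

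## V. Illustrative Example

Apply the construction to $Q_c=(z_1+2)^2-cz_2^2-1$, with $D=2$. The plants for $c=64$ and $c=61$ have the same order, and both satisfy item 3 of Theorem 1.

For $c=64$ there is no root in $\mathbb N^2$, so no constant gain is stable. For $c=61$ a stable gain exists, since Pell's equation is solvable. Its least solution has $z_1+2=1766319049$.

In the notation of Appendix B, every stable gain for $c=61$ therefore has $\varepsilon<10^{-9}$ and $\delta<\varepsilon^{17}$. One of the probe modes has an eigenvalue of at least $1-\delta$. Lemma 3(b) then gives
$$1-10^{-153}\le\rho^\star<1.$$

## VI. Conclusion

No algorithm decides whether a discrete-time polytopic LPV plant has a stable constant observer gain or a stabilizing constant state feedback. Scheduling the gain on a window of prescribed length does not restore decidability.

The results do not settle whether the stability of a *given* gain is decidable. They also do not cover small state dimensions, continuous time, nonlinear observers or gains with unbounded memory.

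## Appendix: Proofs

### A. Proof of Lemma 1

Let $x^\circ$ be a noise-free solution of (2) with $\|x^\circ_0\|\le1$. Starting from $\tilde x_0=0$ with $v=0$, we have two responses:

- The single pulse $w_0=A(\lambda_0)x^\circ_0$ produces $\tilde x_k=x^\circ_k$ for $k\ge1$.
- The noise $w_k=A(\lambda_k)x^\circ_k$ produces $\tilde x_k=kx^\circ_k$.

For (b), scale the first response if $x^\circ$ is unbounded, and the second otherwise.

For (a), the transition matrices of a constant gain are convex combinations of vertex products. Stability therefore gives a finite radius and a finite level.

If the radius is at most $\gamma$, the two responses give $\|x_k^\circ\|\le a\gamma$ and then $m\|x_m^\circ\|\le(a\gamma)^2$. If the level is at most $\gamma$, then $\sum_{k>j}\|x_k^\circ\|^2\le(a\gamma)^2\|x_j^\circ\|^2$ for every $j$, so
$$m\|x_m^\circ\|^2\le(a\gamma)^2\sum_{j=1}^m\|x_j^\circ\|^2\le(a\gamma)^4.$$
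In both cases, products of length $m=\lceil4(a\gamma)^4\rceil$ have norm at most $1/2$. ∎

### B. Proof of Lemma 2

**Step 1: Polynomials.** Introduce real parameters $\kappa=(\varepsilon,\pi_1,\dots,\pi_\nu)$ and set
$$s=\varepsilon^D,\qquad t=\varepsilon^{D+3},\qquad r=1-t,$$
$$\alpha_j=1+\varepsilon^{D+2}\pi_j+ts,\qquad \beta_j=1+\varepsilon^{D+2}\pi_j+t-ts,$$
$$R=\operatorname{diag}(r,r^2),\qquad c_j=[\,\alpha_j+\beta_j\quad -\alpha_j\beta_j\,],$$
$$f_1=\varepsilon^{4D+9},\qquad f_2=\varepsilon^{2D}\big(1-4Q(\pi/\varepsilon)^2\big),\qquad f_{2+j}=\varepsilon+2\pi_j,$$
for $j=1,\dots,\nu$. These are polynomials in $\kappa$ of degree at most $4D+9$, and $f_i(0)=0$. For $m\in\mathbb N$, define
$$g_{j,m}=c_jR^m[1\ 1]^\top=1-(\alpha_jr^m-1)(\beta_jr^m-1). \tag{4}$$

Write $z_j=\pi_j/\varepsilon$. Suppose that $0<\varepsilon\le1$, $|z_j|\le1/\varepsilon$ and $0\le m\le2/\varepsilon$. Since $0\le r^m-(1-mt)\le m^2t^2$ and $t/\varepsilon^2=\varepsilon s$,
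$$\begin{aligned}\alpha_jr^m-1&=t\big(z_j+s-m+O(\varepsilon s)\big),\\ \beta_jr^m-1&=t\big(z_j+1-s-m+O(\varepsilon s)\big),\end{aligned}\tag{5}$$
with absolute implied constants.

**Step 2: A weighted graph.** Each node $v$ carries a Euclidean space, and $\mathbb R^{n_0}$ is their orthogonal direct sum. Write $x_v$ and $K_v$ for the components of a state and of a gain row. An edge $e$ leaving $v$ carries a rational matrix $\Phi_e$ and a rational column $\phi_e$. Its *weight* is $\Phi_e+\phi_eK_v$. The weight of a walk is the composition of its edge weights.

We also assign each node a *nominal row*, linear in $\kappa$ and one further parameter $\delta$.

A polynomial matrix from Step 1 is *realized* by a path with new interior nodes, as follows.

- The first edge copies its input $\xi$ and has $\phi_e=0$.
- List, by increasing degree, all products of a coordinate of $\xi$ with a monomial in $\kappa$ of degree $1,\dots,4D+9$. For each product, add an edge with weight $\zeta\mapsto(\zeta,K_v\zeta)$. The product equals one component of $\kappa$ times a coordinate already present. The nominal row at $v$ is that component times the corresponding unit row.
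- The last edge has $\phi_e=0$ and forms the required linear combinations.

The graph has a hub $o$ with space $\mathbb R$ and a node $o'$ with space $\mathbb R^2$. It contains an edge $o\to o'$ of constant weight $[1\ 1]^\top$, a path $o'\to o'$ realizing $R$, and a path $o'\to o$ realizing each $c_j$.

For each $f_i$ it also contains a *test path* $o\to o$. This is the path realizing $f_i$, with one extra coordinate. The first edge sets that coordinate to $\xi-K_o\xi$, and the middle edges copy it. The last edge outputs it minus $\eta$ times the usual output. The constant $\eta\in(0,1]$ is chosen below.

The nominal row at $o$ is $-\delta$. All nominal entries not yet specified are zero. Denote the full nominal row by $K(\delta,\kappa)$.

For an arbitrary row $K$, the three kinds of path have weights
$$\tilde R(K),\qquad \tilde c_j(K),\qquad 1-K_o-\eta\tilde f_i(K). \tag{6}$$
The polynomials $\tilde R,\tilde c_j,\tilde f_i$ do not depend on $\eta$. At $K=K(\delta,\kappa)$ they equal $R,c_j,f_i$.

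The nominal rows form a rational subspace $\mathcal K$. Every parameter appears, up to sign, as an entry, so $\|(\delta,\kappa)\|\le\|K(\delta,\kappa)\|$. Choose a rational orthogonal basis $\{\psi_j\}$ of the nonzero space of columns annihilated by $\mathcal K$, with $1/2\le\|\psi_j\|\le1$. Let $\mathbf e_o$ be the unit vector at the hub. Since $\mathbf e_o^\top\in\mathcal K$, every $\psi_j$ has zero hub component.

**Step 3: Modes and constants.** Let $\iota_v$ be the inclusion of the space at $v$. The modes $F_i+b_iK$ are of three kinds:

- *Edge modes:* $x\mapsto\iota_{v'}(\Phi_ex_v+\phi_eKx)$, for each edge $e:v\to v'$.
- *Probe modes:* $x\mapsto(x_o+Kx)(\mathbf e_o\pm\sigma\psi_j)$, for each $j$ and each sign.
- *Size modes:* $x\mapsto\tau^{-1}(Kx)\,\mathbf e$, for each coordinate unit vector $\mathbf e$.

Their number and dimension depend only on $(\nu,D)$. We choose rational constants in the following order.

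1. Let $E$ be the number of edges. Take $a\ge1$ bounding every $\|\Phi_e\|+\|\phi_e\|$ for all $\eta\in(0,1]$. Put $B=8a^{4E+1}$ and $\sigma=1/(2B)$.
2. Take $\Lambda>0$ such that $\Lambda\sigma/(2n_0)$ is a Lipschitz constant for all of $\tilde R,\tilde c_j,\tilde f_i$ on the unit ball. Put $\eta=1/(\Lambda+1)$.
3. Take $\varepsilon_0\in(0,1]$ small enough for the estimates in Step 4. Put $\tau=\varepsilon_0/n_0$.

The implied constants in Step 4 are computable from $Q$, $D$ and $\Lambda$, and do not involve $\tau$. All these choices are therefore effective.

**Step 4: Proof of (b).** Let $K$ satisfy the hypothesis.

The size modes have rank at most one, and their traces are the entries of $K/\tau$. Every entry of $K$ thus has modulus below $\tau$, and $\|K\|\le\varepsilon_0$.

Let $K(\delta,\kappa)$ be the orthogonal projection of $K$ onto $\mathcal K$. Then $\delta=-K_o$ and $\|\kappa\|\le\varepsilon_0$. The probe modes also have rank at most one, with traces $1-\delta\pm\sigma K\psi_j$. Hence $\delta>\sigma|K\psi_j|$ for all $j$, which gives
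$$\delta>0,\qquad \|K-K(\delta,\kappa)\|\le2n_0\delta/\sigma.$$
By the choice of $\Lambda$,
$$\|\tilde R(K)-R\|,\quad \|\tilde c_j(K)-c_j\|,\quad |\tilde f_i(K)-f_i|\ \le\ \Lambda\delta. \tag{7}$$

On a state supported at the tail of an edge, the edge mode acts exactly by the edge weight. The weight of a closed walk at $o$ is therefore an eigenvalue of a product of modes, and so it is less than one.

For a test path, this says $1+\delta-\eta\tilde f_i(K)<1$, or $\tilde f_i(K)>(\Lambda+1)\delta$. By (7), $f_i(\kappa)>\delta$ for every $i$. Consequently
$$0<\varepsilon\le\varepsilon_0,\qquad \delta<\varepsilon^{4D+9},\qquad |Q(z)|<\tfrac12,\qquad -\tfrac12<z_j\le1/\varepsilon. \tag{8}$$

Suppose that some $z_j$ is at distance more than $2s$ from every integer. Take $m=\lfloor z_j\rfloor+1$, which lies in $[0,2/\varepsilon]$. For small $\varepsilon_0$, (5) gives
$$\alpha_jr^m-1\le-ts/2,\qquad \beta_jr^m-1\ge ts/2.$$
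By (4), $g_{j,m}\ge1+\varepsilon^{4D+6}/4$.

Consider the closed walk that enters $o'$, traverses the $R$-path $m$ times, and returns along the $c_j$-path. We have $\|R\|\le1$, $\|c_j\|=O(1)$ and $(m+1)\delta\le3\varepsilon^{4D+8}$. Also $\|\tilde R(K)^m-R^m\|\le(1+\Lambda\delta)^m-1$ by (7). The weight of this walk is therefore
$$\tilde c_j(K)\tilde R(K)^m[1\ 1]^\top=g_{j,m}+O(\varepsilon^{4D+8}).$$
It exceeds one for small $\varepsilon_0$, a contradiction.

Thus each $z_j$ is within $2s<1/2$ of an integer $z_j^\star$, and $z_j^\star\ge0$ by (8). On the segment from $z$ to $z^\star$, the gradient of $Q$ is $O(\varepsilon^{1-D})$. Hence, for small $\varepsilon_0$,
$$|Q(z^\star)|\le|Q(z)|+O(\varepsilon)<1.$$
Since $Q(z^\star)$ is an integer, it is zero.

**Step 5: Walks under a nominal gain.** Suppose now that $Q(z)=0$ with $z\in\mathbb N^\nu$. For small rational $\varepsilon>0$, take
$$\pi=\varepsilon z,\qquad \delta=\eta\varepsilon^{4D+9}/2,\qquad K=K(\delta,\kappa).$$
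Then $K\to0$ as $\varepsilon\to0$, and $K\psi_j=0$ for all $j$.

Each $f_i$ is at least $\varepsilon^{4D+9}$ and tends to zero. Every test path therefore has weight in $[0,1-\delta]$.

Next, $1<\alpha_j<\beta_j$. Apply (5) at $m=z_j$ and $m=z_j+1$, and use that $r^m$ decreases in $m$. Both factors in (4) are at least $ts/2$ when $m\le z_j$. Both are at most $-ts/2$ when $m\ge z_j+1$. Since also $g_{j,m}=r^m(\alpha_j+\beta_j-\alpha_j\beta_jr^m)$, we obtain
$$0\le g_{j,m}\le\min\{1-t^2s^2/4,\ 3r^m\}\qquad(m\in\mathbb N). \tag{9}$$

Regard each probe as an additional loop at $o$ of weight $1-\delta$. A first-return walk at $o$ is then a probe, a test path, or a walk of weight $g_{j,m}$ and length at most $E(m+1)$. By (9), there is $\theta<1$ such that every first-return walk of length $T$ has weight in $[0,\theta^T]$. Increase $\theta$, keeping it below one, until $r\le\theta^E$ and $\theta^{4E}\ge1/2$.

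Any walk consists of first-return walks and at most two end pieces. An end piece consists of complete traversals of the $R$-path, each of norm $r$, and at most $2E$ other edges, each of norm at most $a$. Every walk of length $T$ thus has weight of norm at most
$$2a^{4E}\theta^T. \tag{10}$$

**Step 6: Proof of (a) and (c).** We must also bound mode sequences that do not follow the graph. Take $\varepsilon$ so small that $\|K\|\le\tau\sigma/2$. Cut an arbitrary sequence into single size modes and maximal walks, with probes counted as loops at $o$.

After an edge mode, the state is supported at the head of the edge. After a probe, it has the form $\xi(\mathbf e_o\pm\sigma\psi_j)$. A mode leaving $o$ treats this state exactly as $\xi\mathbf e_o$, because $K\psi_j=0$ and $(\psi_j)_o=0$. Within a walk, every mode after the first therefore acts by its weight.

Consider a walk of length $T$ that starts at $v$ and is applied to a state $x$. Its first mode produces a vector of norm at most $a(\|x_v\|+|Kx|)$ at the next node. Apply (10) to the remaining modes, and allow a factor $2$ for a final probe. Since $\theta\ge1/2$, the output has norm at most
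$$B\theta^T\big(\|x_v\|+|Kx|\big). \tag{11}$$

There are three cases.

- *A walk directly follows another walk.* By maximality, the earlier walk ended at a node other than $v$, so $\|x_v\|\le\sigma\|x\|$. The factor in (11) is at most $2B\sigma\theta^T=\theta^T$.
- *A walk comes first or follows a size mode.* Its factor is at most $2B\theta^T$.
- *A size mode.* Its norm is at most $\|K\|/\tau\le\theta/(2B)$, which offsets the factor $2B$ of a following walk.

Every product of $T$ modes therefore has norm at most $2B\theta^T$. This proves (a).

For (c), take $K=0$, with no assumption on $Q$. Then $R=I$, and all first-return walks have weight one. The bounds (10) and (11) and the three cases hold with $\theta=1$. ∎

### C. Proof of Lemma 3

No $\omega_i$ is a prefix of another. Use one block of coordinates for each word $\varpi$ that is a proper prefix of some $\omega_i$. The block is $\mathbb R^{n_0}$ for $\varpi=0^j$, $0\le j\le h$, and $\mathbb R^{n_0+1}$ otherwise. Let $\mathcal X$ be the block of the empty word.

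For $s\in\{0,1\}$, define $\bar A_s$ on block $\varpi$ as follows.

- If $\varpi s$ is a proper prefix, copy the block to block $\varpi s$. For $\varpi s=0^h1$, use $x\mapsto(x,0)$.
- If $\varpi s=\omega_i$, map to $\mathcal X$ by $(x,u)\mapsto F_ix+b_iu$.
- Otherwise, map to zero.

Let $\bar b$ be the last unit vector of block $0^h1$. Concatenations of codewords have bounded runs of each symbol, so $\bar A_0$ and $\bar A_1$ are nilpotent.

For (b), start from $x\in\mathcal X$. After the first $1$ of $\omega_i$, the state is $(x,Kx)$ in block $0^h1$, where $K$ is the part of the current gain row on block $0^h$. At each of the other two $1$s, the feedback adds a multiple of $\bar b$. Each of these symbols is followed by $0$, where the feedback is inactive and $\bar A_0\bar b=0$. The added terms vanish, and the final state is $F_ix+b_iKx\in\mathcal X$.

For (a), let $\bar K$ equal $K$ on block $0^h$ and zero elsewhere. Each closed-loop matrix maps a block into at most one block. On a given block, a nonzero product of length $T$ consists of two factors of bounded norm and at least $T/|\omega_q|-2$ consecutive factors $F_i+b_iK$. This proves stability. Taking $K=0$ proves the boundedness claim. ∎

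### D. Proof of Theorems 1 and 2

Apply Lemmas 2 and 3 to $Q=U(b,\cdot)$ from Fact 1. The number of variables and the degree bound do not depend on $b$, so the dimension is fixed.

*State feedback.* Take the vertices $(\bar A_0,0)$ and $(\bar A_1,\bar b)$. If the machine halts, Lemmas 2(a) and 3(a) give a constant gain that is stabilizing for all vertex schedules. By convexity, it is stabilizing for all schedules.

Suppose the machine does not halt, and fix a gain with window $h$. The window centered at the first $1$ of every codeword is $0^h110^{h-1}$. The row $K$ in Lemma 3(b) is therefore the same for all codewords. By Lemma 2(b), some product of the matrices $F_i+b_iK$ has spectral radius at least one. Repeat the corresponding codewords periodically. By Lemma 3(b), the transition matrix over one period has spectral radius at least one. This proves Theorem 2.

*Observer.* Set
$$A^1=\begin{bmatrix}\bar A_0^\top&0\\0&0\end{bmatrix},\qquad A^2=\begin{bmatrix}\bar A_1^\top&0\\\bar b^\top&0\end{bmatrix},\qquad C=[\,0\ \ 1\,].$$
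Write a gain as $L=[-\bar K\ \ \ell]^\top$. For $s\in\{0,1\}$,
$$(I-LC)A^{s+1}=\begin{bmatrix}(\bar A_s+s\bar b\bar K)^\top&0\\ s(1-\ell)\bar b^\top&0\end{bmatrix}. \tag{12}$$
Transposition preserves stability, so item 1 follows.

For a gain with window $h$, transposing the upper-left block of a product of the matrices (12) gives a product for (3) in reversed time. The reversed gain again has window $h$. Reverse the periodic schedule found above for that gain. The observer's transition matrix over one period then has spectral radius at least one, and Lemma 1(b) gives item 2.

Nilpotency and boundedness in item 3 follow from Lemmas 2(c) and 3. For $\lambda$ in the interior of the simplex, $A(\lambda)^m$ is the expectation of a product of $m$ independent random vertex matrices. These products are bounded, and they vanish once $n$ consecutive factors equal $A^1$. The probability of that event tends to one. Hence $A(\lambda)^m\to0$. ∎

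### E. Proof of Theorem 3

Let $c_m$ be the infimum of the $c>0$ for which $\mathsf T(m,c)$ holds. Any feasible $L$ has $\rho(L)^{2m}\le c$. Applying Fact 3 to the products of length $m$ gives the upper bound in
$$(\rho^\star)^{2m}\le c_m\le n(\rho^\star)^{2m}.$$
Fact 2 lets us approximate $c_m$ by bisection. Since $n^{1/(2m)}\to1$, we can approximate $\rho^\star$ to any accuracy.

If $\mathsf T(m,1/2)$ holds, then $\rho^\star<1$. If $\rho^\star<1$, then $\mathsf T(m,n)$ holds for all $m$, and $\mathsf T(m,1/2)$ holds for large $m$. If $\rho^\star>1$, then $\mathsf T(m,n)$ fails for large $m$. ∎

### F. Proof of Corollary 1

Algorithm 1 recognizes every solvable plant. If the unsolvable plants were recursively enumerable, Problem 1 would be decidable on this class, contrary to Theorem 1. This proves (a).

For (b), a computable bound on $1/(1-\rho^\star)$ would give a computable $\Delta>0$ such that either $\rho^\star\le1-\Delta$ or $\rho^\star\ge1$. Theorem 3 would distinguish these cases. By Lemma 1(a), a computable bound on the infimal radius or level would also give such a $\Delta$.

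Finally, a computable bound on bit length would leave finitely many candidate gains for each plant of Theorem 1. For each candidate, compute $K$, its projection $K(\delta,\kappa)$ and, when $\varepsilon>0$, a nearest integer vector to $\pi/\varepsilon$. By Step 4 of Appendix B, every stable candidate yields a root of $Q$ in $\mathbb N^\nu$. Checking these finitely many vectors would decide whether the machine halts. ∎
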